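# Near-Tight Linear Relaxations of Polynomial Size for Binary Matrix Factorisation and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-$k$ binary matrix factorisation ($k$-BMF) one seeks a matrix of Boolean rank at most $k$ that disagrees with a given $n\times m$ binary matrix $X$ in as few known entries as possible. Günlük, Hauser and Kovács showed that the LP relaxation of the compact integer program for $k$-BMF has value $0$ when $k>1$, and that two exponential size relaxations have value at least $(i(X)-k)/k$, where $i(X)$ is the isolation number. These relaxations can still vanish when the optimal error is large. We construct an integer program of size $2^{2^{O(k)}/\varepsilon^5}(nm)^5$, with $X$ appearing only in the objective, whose LP relaxation has value at least $1-\varepsilon$ times the optimal error for every $X$ without missing entries. The guarantee extends to matrices whose missing entries form a union of a bounded number of rectangles. For arbitrary missing entries we obtain the bound $(1-\varepsilon)(i(X)-k)$, in polynomial size for fixed $k$ and $\varepsilon$. Using a theorem of Pelleriti and Pokutta, we show that the doubly exponential dependence on $k$, and some restriction on the missing entries, are necessary for any constant integrality gap.

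*Key words:* binary matrix factorisation, binary matrix completion, extended formulations, integrality gap

## 1. Introduction.

Let $X$ be an $n\times m$ binary matrix, some of whose entries may be missing, and let $k$ be a positive integer. The Boolean product $Z=A\circ B$ of $A\in\{0,1\}^{n\times k}$ and $B\in\{0,1\}^{k\times m}$ has entries $z_{ij}=\bigvee_\ell a_{i\ell}b_{\ell j}$. Its support is a union of $k$ *rectangles*, that is, sets of the form $I\times J$. We write $\mathcal Z_k$ for the set of all such products. Let $E$, $\overline E$ and $E_*$ be the positions of the ones, the zeros and the missing entries of $X$, and call $X$ *complete* if $E_*=\emptyset$. The problem $k$-BMF is to compute

$$\zeta_k(X)=\min_{Z\in\mathcal Z_k}e(X,Z),\qquad\text{where}\quad e(X,z)=\sum_{(i,j)\in E}(1-z_{ij})+\sum_{(i,j)\in\overline E}z_{ij}.$$

Any factorisation gives an upper bound on $\zeta_k(X)$. Integer programming also supplies lower bounds, through LP relaxations. This paper asks how close to $\zeta_k(X)$ such a bound can be, and how large the LP has to be.

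### 1.1. Complexity and related work.

The Boolean rank $\operatorname{br}(X)$ is the least $r$ with $\zeta_r(X)=0$. A set of ones is *isolated* if every rectangle containing two of them also contains a zero of $X$. The isolation number $i(X)$ is the largest size of an isolated set. An erroneous row of a factorisation can be repaired by removing it from all rectangles and giving it a rectangle of its own. Hence

$$\zeta_k(X)\ \ge\ \operatorname{br}(X)-k\ \ge\ i(X)-k. \tag{1}$$

Computing $\operatorname{br}(X)$ is NP-hard [18], and so is computing $\zeta_1(X)$ [12].

For $k=1$, compact LP relaxations give 2-approximations [20, 21]. For general $k$, the closest work to ours is that of Günlük, Hauser and Kovács [13]. They prove that the LP relaxation of the compact integer program CIP has value $0$ for all $k>1$. They also prove that two exponential size programs have the same LP value $\zeta_{\mathrm{MLP}}$, and that

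$$\zeta_{\mathrm{MLP}}\ \ge\ \tfrac1k\,\bigl(i(X)-k\bigr). \tag{2}$$

Their Example 1 shows that $\zeta_{\mathrm{MLP}}$ can be $0$ although $k<\operatorname{br}(X)$. We are not aware of an earlier polynomial size relaxation with a proven finite integrality gap for any fixed $k\ge2$.

Ban et al. [4] and Fomin et al. [11] gave $(1+\varepsilon)$-approximation algorithms for complete matrices, with running time doubly exponential in $k$. This dependence is necessary under the Exponential Time Hypothesis [7]. These algorithms do not supply a linear description that is valid for all inputs. For dense constraint satisfaction problems such descriptions come from the Sherali–Adams hierarchy [10, 23]. Their error is additive, of order $\varepsilon nm$ in our setting, and the exponent of their size grows with $1/\varepsilon$. An additive guarantee gives no information when $X$ is close to a matrix of low rank.

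### 1.2. Our contribution.

We construct a polytope $P\supseteq\mathcal Z_k$, independent of $X$, with an extended formulation of size $2^{2^{O(k)}/\varepsilon^5}(nm)^5$, such that

$$\min_{z\in P}e(X,z)\ \ge\ (1-\varepsilon)\,\zeta_k(X)\qquad\text{for every complete }X$$

(Theorem 1). Compared with (2), the quantity $i(X)-k$ is replaced by the optimal error itself, and the factor $1/k$ is replaced by $1-\varepsilon$. The size drops from exponential in the dimensions to a polynomial whose degree depends on neither $k$ nor $\varepsilon$. Theorem 2 treats missing entries. Theorem 3 shows, without complexity assumptions, that for fixed $\varepsilon$ the best possible factor in front of the polynomial is $2^{2^{\Theta(k)}}$.

The construction is randomised. It always gives a valid relaxation, and with high probability the guarantee holds for all $X$ at once. Its constants are far too large for computation. Several ingredients come from the literature on sampling and sketching and are credited where they are used. The main new step is Proposition 2, which lets an LP reason about a sample of rows without enumerating the possible samples.

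Section 2 develops the building block of the formulation. Section 3 shows that a small sample of rows retains the optimal error, and Section 4 combines the two. Section 5 deals with matrix completion, and Section 6 contains the lower bounds.

## 2. Formulations.

### 2.1. Relaxations and their size.

A *relaxation* for rank $k$ is a polytope $P$ with $\mathcal Z_k\subseteq P\subseteq[0,1]^{n\times m}$. Its value on $X$ is $\zeta_P(X)=\min_{z\in P}e(X,z)\le\zeta_k(X)$. The *size* of a polytope is the least number of inequalities in a linear system that projects onto it.

As usual for extended formulations [5], $P$ may not depend on the values of the entries of $X$. Otherwise the single constraint $e(X,z)\ge\zeta_k(X)$ would close the gap. The master LP of [13] fits this model. It has a weight $q_R\in[0,1]$ for each nonempty rectangle $R$, and its value is unchanged if its constraints are written as

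$$\sum_Rq_R\le k,\qquad \frac1k\sum_{R\ni(i,j)}q_R\le z_{ij}\le\sum_{R\ni(i,j)}q_R,\qquad z_{ij}\le 1\qquad(i\in[n],\ j\in[m]).$$

A standard fractional cover shows how much this relaxation can lose.

**Example 1.** Let $X$ be the $n\times n$ matrix with zeros on the diagonal and ones elsewhere, where $n\ge2$, and let $k\ge4$. Give weight $4\cdot2^{-n}$ to each nonempty rectangle $I\times([n]\setminus I)$. Every one is covered with total weight $1$ and no zero is covered, so $\zeta_{\mathrm{MLP}}=0$. A matrix in $\mathcal Z_k$ has at most $2^k$ distinct rows, so $\zeta_k(X)\ge n-2^k$.

We use three standard facts.

1. The size of an intersection of polytopes is at most the sum of their sizes.
2. If nonempty polytopes $Q_l$ have sizes $s_l$, then $\operatorname{conv}\bigcup_lQ_l$ has size at most $\sum_l(s_l+1)$ [3]. This formulation represents a point as a convex combination $\sum_l\lambda_lz^l$ with $z^l\in Q_l$, and has $\lambda_l$ and $\lambda_lz^l$ among its variables.
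3. For a finite set $F$ and $\chi\in\{0,1\}$, let $\operatorname{Par}(F,\chi)$ be the convex hull of the vectors in $\{0,1\}^F$ whose sum has parity $\chi$. It has size $O(|F|+1)$, by a flow formulation that keeps track of the partial sums modulo $2$ [6].

For $x\in\{0,1\}$, the function $|x-z|$ is affine in $z\in[0,1]$. In particular, if $x\in\{0,1\}^F$ does not have parity $\chi$, then checking the vertices gives

$$\sum_{f\in F}|x_f-z_f|\ge1\qquad\text{for all }z\in\operatorname{Par}(F,\chi). \tag{3}$$

We call the elements of $\{0,1\}^k$ *types*. In a factorisation, row $i$ has the type $a_i$ given by the $i$-th row of $A$, and column $j$ has the type $b_j$ given by the $j$-th column of $B$, so that $z_{ij}=a_i\circ b_j$. Throughout we put

$$K=2^k,\qquad \Gamma=4K^4.$$

We shall see that a weighted sample of $t$ rows, with $t$ depending only on $k$ and $\varepsilon$, retains almost all of the optimal error. A disjunction over the types of these rows would certify that error, but there are $n^t$ possible samples. We therefore place each sampled row in a set of rows taken from a short list, and form a disjunction over parities of $Z$ on these sets. The parities determine the type of the sampled row approximately. The inaccuracy will be charged to the errors in the other rows of the set.

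### 2.2. Column tests.

Let $\Pi$ be the set of unordered pairs of distinct types, so $|\Pi|\le K^2/2$. For $p=\{a,a'\}\in\Pi$ let

$$\Delta_p(B)=\{j\in[m]:a\circ b_j\ne a'\circ b_j\}.$$

**Definition 1.** A *test* $\tau$ assigns to each $p\in\Pi$ an integer $D_p\ge0$ and a set $W_p\subseteq[m]$. It *fits* $B$ if, for every $p$, we have $|\Delta_p(B)|\le D_p$, and $|\Delta_p(B)\cap W_p|=1$ whenever $D_p>0$. Its *load* on column $j$ is $\gamma_j(\tau)=\sum_{p:\,j\in W_p}D_p$.

Comparing Hamming distances through sparse random parities is an idea of Kushilevitz, Ostrovsky and Rabani [14]. To get a short list of tests we use pairwise independent hashing, as in Valiant and Vazirani [22].

**Lemma 1.** *There is a family $\mathcal T$ of at most $64K^8m^2\bigl(17K^6(2+\log_2m)\bigr)^{K^2/2}$ tests with the following property. For every $B\in\{0,1\}^{k\times m}$ there is a probability distribution on the tests in $\mathcal T$ that fit $B$, under which $\mathbb E\,\gamma_j(\tau)\le\Gamma$ for all $j\in[m]$.*

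*Proof.* Let $\bar m$ be the least power of two with $\bar m\ge m$, and let $R=4K^4\bar m$. Identify $\{0,\dots,R-1\}$ with the field of order $R$, and let $h$ be uniform among the $R^2$ affine maps of this field. The values $h(j)$, $j\in[m]$, are uniform and pairwise independent. For a power of two $D$ with $1\le D\le\bar m$ and an integer $0\le c<16K^6$, define

$$W(h,D,c)=\{j\in[m]:\ c\bar m/D\le h(j)<(c+1)\bar m/D\}.$$

Let $\mathcal T$ consist of the tests for which, with one common $h$, every $(D_p,W_p)$ is either $(0,\emptyset)$ or of the form $(D,W(h,D,c))$. Counting the choices gives the bound on $|\mathcal T|$.

A given column lies in $W(h,D,c)$ with probability at most $1/(4K^4D)$. It lies in $\bigcup_cW(h,D,c)$ with probability $\min\{1,4K^2/D\}$.

Fix $B$. If $\Delta_p=\Delta_p(B)$ is empty, take $(D_p,W_p)=(0,\emptyset)$. Otherwise let $D_p$ be the power of two with $D_p/2<|\Delta_p|\le D_p$, and consider the number of elements of $\Delta_p$ in $\bigcup_cW(h,D_p,c)$. If $D_p\le4K^2$, this number is never zero. If $D_p>4K^2$, its mean exceeds $2K^2$ and its variance is at most its mean. By Chebyshev's inequality it is then zero with probability at most $1/(2K^2)$. Moreover, the probability that some $W(h,D_p,c)$ contains two elements of $\Delta_p$ is at most

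$$\frac{D_p^2}{2}\cdot\frac{16K^6}{(4K^4D_p)^2}=\frac1{2K^2}.$$

Thus, with probability at least $1-|\Pi|/K^2\ge1/2$, every nonempty $\Delta_p$ meets some $W(h,D_p,c)$ in exactly one element. Condition on this event and let $W_p$ be the first such set. The resulting test fits $B$. Conditioning at most doubles probabilities, so $D_p\Pr[j\in W_p]\le8K^2$. Summing over $p$ completes the proof. ∎

### 2.3. A formulation for one tuple of row sets.

Fix a tuple $U=(U_1,\dots,U_t)$ of subsets of $[n]$, which may overlap. A *signature* $\sigma=(\tau,\chi)$ consists of a test $\tau\in\mathcal T$ and a bit $\chi_{saa'}$ for each $s\in[t]$ and each ordered pair of distinct types with $D_{aa'}>0$, subject to

$$\chi_{saa'}\ne\chi_{sa'a}. \tag{4}$$

Here $D_{aa'}$ and $W_{aa'}$ stand for $D_{\{a,a'\}}$ and $W_{\{a,a'\}}$. There are at most $|\mathcal T|\,2^{tK^2/2}$ signatures.

Besides $z\in[0,1]^{n\times m}$ we use variables $u_{jb}\ge0$ with $\sum_bu_{jb}=1$ for each $j\in[m]$. The variable $u_{jb}$ indicates that column $j$ has type $b$. Write $y_{aj}(u)=\sum_b(a\circ b)\,u_{jb}$. For a signature $\sigma$, a row $i$ and a type $a$, let $Q(\sigma,i,a)$ be the set of such pairs $(z,u)$ that satisfy

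$$z_{ij}=y_{aj}(u)\qquad\text{for all } j\in[m], \tag{5}$$

$$\sum_{j\in[m]}\ \sum_{b:\,a\circ b\ne a'\circ b}u_{jb}\le D_{aa'}\qquad\text{for all } a'\ne a, \tag{6}$$

$$z|_F\in\operatorname{Par}(F,\chi_{saa'})\quad\text{for }F=(U_s\setminus\{i\})\times W_{aa'},\quad\text{whenever } i\in U_s\text{ and } D_{aa'}>0. \tag{7}$$

Every row has some type, so we define

$$Q(\sigma)=\bigcap_{i\in[n]}\operatorname{conv}\bigcup_aQ(\sigma,i,a).$$

We discard the signatures for which $Q(\sigma)$ is empty. Finally, let $P(U)$ be the set of convex combinations $z=\sum_\sigma\lambda_\sigma z^\sigma$, with $(z^\sigma,u^\sigma)\in Q(\sigma)$ for some $u^\sigma$, that satisfy the *load constraints*

$$\sum_{\sigma=(\tau,\chi)}\gamma_j(\tau)\,\lambda_\sigma z^\sigma_{ij}\le\Gamma z_{ij},\qquad\sum_{\sigma=(\tau,\chi)}\gamma_j(\tau)\,\lambda_\sigma(1-z^\sigma_{ij})\le\Gamma(1-z_{ij}) \tag{8}$$

for all $i$ and $j$. These constraints are linear in the variables $\lambda_\sigma$ and $\lambda_\sigma z^\sigma$.

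**Proposition 1.** *$P(U)$ is a relaxation of size $O\bigl(|\mathcal T|\,2^{tK^2/2}\,tK^2n^2m\bigr)$.*

*Proof.* Let $Z=A\circ B$, and let $u$ be the indicator vector of the column types. For a test $\tau\in\mathcal T$ that fits $B$, set

$$\chi_{saa'}=\sum_{i\in U_s}\sum_{j\in W_{aa'}}z_{ij}-\sum_{j\in W_{aa'}}a\circ b_j\pmod 2.$$

If $D_{aa'}>0$, exactly one $j\in W_{aa'}$ has $a\circ b_j\ne a'\circ b_j$. Hence (4) holds and $\sigma=(\tau,\chi)$ is a signature.

For every $i$ we have $(Z,u)\in Q(\sigma,i,a_i)$. Indeed, (5) is the definition of $Z$, and (6) holds because $\tau$ fits $B$. In (7), the second sum defining $\chi_{sa_ia'}$ cancels the contribution of row $i$ to the first. Thus $(Z,u)\in Q(\sigma)$.

Draw $\tau$ as in Lemma 1, let $\lambda$ be the distribution of $\sigma$, and put $z^\sigma=Z$ on its support. Then (8) follows from $\mathbb E\,\gamma_j(\tau)\le\Gamma$, so $Z\in P(U)$.

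By the facts in Section 2.1, each $Q(\sigma,i,a)$ has size $O(tKnm)$ and each $Q(\sigma)$ has size $O(tK^2n^2m)$. Summing over the signatures and adding the $2nm$ constraints (8) gives the size bound. ∎

For a complete matrix $X$ with rows $x_1,\dots,x_n$, write

$$e_i(z)=\sum_{j\in[m]}|x_{ij}-z_{ij}|,\qquad f_i(B)=\min_a\|x_i-a\circ B\|_1.$$

Then $e(X,z)=\sum_ie_i(z)$ and $\zeta_k(X)=\min_B\sum_if_i(B)$. For row indices $\boldsymbol i=(i_1,\dots,i_t)$, possibly with repetitions, and positive weights $\boldsymbol w=(w_1,\dots,w_t)$, the optimal error of the weighted sample is

$$\hat\zeta(\boldsymbol i,\boldsymbol w)=\min_B\sum_{s=1}^tw_sf_{i_s}(B).$$

The next result shows that the one polytope $P(U)$ serves all samples that take one row from each set $U_s$.

**Proposition 2.** *Let $X$ be complete, and let $i_s\in U_s$ and $w_s>0$ for $s\in[t]$. Then every $z\in P(U)$ satisfies*

$$\sum_{s=1}^tw_s\Bigl(e_{i_s}(z)+\Gamma\sum_{i\in U_s\setminus\{i_s\}}e_i(z)\Bigr)\ \ge\ \hat\zeta(\boldsymbol i,\boldsymbol w).$$

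*Proof.* Fix a signature $\sigma=(\tau,\chi)$ and an index $s$. We first choose a type $\hat a_s$ by pairwise comparisons, in the manner of minimum distance estimation [8].

Say that $a$ *loses to* $a'$ if $D_{aa'}>0$ and the parity of $X$ on $(U_s\setminus\{i_s\})\times W_{aa'}$ differs from $\chi_{saa'}$. By (4), in each pair with $D_{aa'}>0$ exactly one type loses to the other. Let $\ell(a)$ be the sum of $D_{aa'}$ over all $a'$ to which $a$ loses, and let $\hat a_s$ minimise $\ell$. We claim that

$$D_{a\hat a_s}\le\ell(a)\qquad\text{for all }a\ne\hat a_s. \tag{9}$$

This is clear if $D_{a\hat a_s}=0$ or if $a$ loses to $\hat a_s$. In the remaining case $\hat a_s$ loses to $a$, and $D_{a\hat a_s}\le\ell(\hat a_s)\le\ell(a)$.

Now let $a$ be any type and let $(z,u)\in Q(\sigma,i_s,a)$. By (5), (6) and (9),

$$\sum_j|x_{i_sj}-y_{\hat a_sj}(u)|\le e_{i_s}(z)+\sum_j|y_{aj}(u)-y_{\hat a_sj}(u)|\le e_{i_s}(z)+\ell(a).$$

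If $a$ loses to $a'$, then (3) and (7) show that the sum of $|x_{ij}-z_{ij}|$ over $(U_s\setminus\{i_s\})\times W_{aa'}$ is at least $1$. Multiplying by $D_{aa'}$ and summing over these $a'$ bounds $\ell(a)$, and we obtain

$$\sum_j|x_{i_sj}-y_{\hat a_sj}(u)|\ \le\ e_{i_s}(z)+\sum_{i\in U_s\setminus\{i_s\}}\sum_j\gamma_j(\tau)\,|x_{ij}-z_{ij}|. \tag{10}$$

Both sides of (10) are affine in $(z,u)$, and neither depends on $a$. Therefore (10) holds on $\operatorname{conv}\bigcup_aQ(\sigma,i_s,a)$. In particular, on $Q(\sigma)$ it holds for all $s$ simultaneously.

Multiply (10) by $w_s$ and sum over $s$. The left-hand side becomes

$$\sum_j\sum_bu_{jb}\sum_sw_s|x_{i_sj}-\hat a_s\circ b|\ \ge\ \sum_j\min_b\sum_sw_s|x_{i_sj}-\hat a_s\circ b|\ \ge\ \hat\zeta(\boldsymbol i,\boldsymbol w),$$

because the minimising types $b$ form the columns of a matrix $B$. So every $(z^\sigma,u^\sigma)\in Q(\sigma)$ satisfies

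$$\hat\zeta(\boldsymbol i,\boldsymbol w)\le\sum_sw_s\Bigl(e_{i_s}(z^\sigma)+\sum_{i\in U_s\setminus\{i_s\}}\sum_j\gamma_j(\tau)\,|x_{ij}-z^\sigma_{ij}|\Bigr).$$

For $z=\sum_\sigma\lambda_\sigma z^\sigma\in P(U)$, average these inequalities with weights $\lambda_\sigma$. Whether $x_{ij}$ is $0$ or $1$, constraints (8) give $\sum_\sigma\lambda_\sigma\gamma_j(\tau)|x_{ij}-z^\sigma_{ij}|\le\Gamma|x_{ij}-z_{ij}|$. The result follows. ∎

## 3. Working with a sample of rows.

In this section $X$ is complete and $\zeta=\zeta_k(X)>0$. Let $\eta\le1/14$ be the reciprocal of a positive integer, and put $q=\eta^{-2}$ and $d=K(q+3)$. Let $t$ be the least integer with

$$t\ge d/\eta\qquad\text{and}\qquad t^d\exp\bigl(-\eta^2t/(8K)\bigr)\le\eta. \tag{11}$$

Then $t=O\bigl(K^2\eta^{-4}\log(K/\eta)\bigr)$. It is essential that $t$ does not depend on $n$ or $m$.

The arguments of this section adapt known ones. Lemma 2 is the usual sensitivity bound [15, 9]. Lemma 3 is a weighted version of the sampling step of [4, 11]. They are combined by a compression argument, as in [16] and the weak coresets of [9].

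**Lemma 2.** *There is a probability distribution $\pi$ on $[n]$ such that $\pi_i\ge1/(2Kn)$ and $f_i(B)\le3K\pi_i\sum_{i'}f_{i'}(B)$ for all $i$ and $B$.*

*Proof.* Fix an optimal factorisation. Let $e_i^*$ be its error in row $i$, and let $C_i$ be the set of rows having the same type as row $i$. For $i'\in C_i$ and any $B$,

$$f_i(B)\le\|x_i-x_{i'}\|_1+f_{i'}(B)\le e_i^*+e_{i'}^*+f_{i'}(B).$$

Average over $i'\in C_i$ and use $\zeta\le\sum_{i'\in[n]}f_{i'}(B)$. This gives $f_i(B)\le g_i\sum_{i'\in[n]}f_{i'}(B)$, where $g_i=e_i^*/\zeta+2/|C_i|$. Since $g_i\ge2/n$ and $\sum_ig_i\le1+2K\le3K$, we may take $\pi$ proportional to $g$. ∎

A *description* specifies, for each type $a$, an integer $\nu_a\in\{0,\dots,qt\}$ and indices $s(a,0),\dots,s(a,q)\in[t]$. Each description uses at most $d$ indices. As $t>q$, there are at most $t^d$ descriptions.

Given a sample $(\boldsymbol i,\boldsymbol w)$, a description defines a matrix $B$ as follows. Put $V_a=\nu_aw_{s(a,0)}/q$, and let $b_j$ be the lexicographically first type $b$ that minimises

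$$\sum_a\frac{V_a}q\sum_{r=1}^q\bigl|x_{i_{s(a,r)},j}-a\circ b\bigr|.$$

This matrix depends only on those $i_s$ and $w_s$ whose index $s$ occurs in the description.

**Lemma 3.** *For every sample $(\boldsymbol i,\boldsymbol w)$, some description defines a matrix $B$ with $\sum_sw_sf_{i_s}(B)\le(1+7\eta)\,\hat\zeta(\boldsymbol i,\boldsymbol w)$.*

*Proof.* Let $B^*$ attain $\hat\zeta(\boldsymbol i,\boldsymbol w)$, and assign to each $s$ a type attaining $f_{i_s}(B^*)$. Let $S_a$ be the set of indices assigned type $a$, and let $w(S_a)$ be its total weight.

If $S_a=\emptyset$, set $\nu_a=0$ and choose the indices arbitrarily. Such types are omitted below. Otherwise let $s(a,0)$ be a heaviest index in $S_a$, and set $\nu_a=\lceil q\,w(S_a)/w_{s(a,0)}\rceil\le qt$. Then

$$w(S_a)\le V_a\le(1+\eta^2)\,w(S_a).$$

Draw $s(a,1),\dots,s(a,q)$ independently from $S_a$ with probabilities proportional to the weights. Let $B$ be the matrix defined by this random description.

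Fix a column $j$. Let $\rho_a$ be the weighted fraction of indices $s\in S_a$ with $x_{i_sj}\ne a\circ b_j^*$, and let $\hat\rho_a$ be the fraction of such indices among the $q$ draws. Then $\mathbb E(\hat\rho_a-\rho_a)^2\le\rho_a/q=\eta^2\rho_a$.

Let $H=\{a:a\circ b_j\ne a\circ b_j^*\}$. With the row types unchanged, the weighted error of $B$ in column $j$ is at most

$$\sum_{a\notin H}V_a\rho_a+\sum_{a\in H}V_a(1-\rho_a)=\sum_aV_a\rho_a+\sum_{a\in H}V_a(1-2\rho_a).$$

The choice of $b_j$ gives $\sum_{a\in H}V_a(1-2\hat\rho_a)\le0$. Subtracting $1+\eta$ times this quantity, and using $v-\eta\le v^2/(4\eta)$ for real $v$, we get

$$\begin{aligned}\sum_{a\in H}V_a(1-2\rho_a)&\le\sum_{a\in H}V_a\bigl(2(1+\eta)(\hat\rho_a-\rho_a)-\eta+2\eta\rho_a\bigr)\\&\le\sum_aV_a\Bigl(\frac4\eta(\hat\rho_a-\rho_a)^2+2\eta\rho_a\Bigr).\end{aligned}$$

The last expression has expectation at most $6\eta\sum_aV_a\rho_a$. The weighted error of $B^*$ in column $j$ is $\sum_aw(S_a)\rho_a$. Summing over $j$, the expected error of $B$ is therefore at most $(1+6\eta)(1+\eta^2)\hat\zeta\le(1+7\eta)\hat\zeta$. Some outcome does at least as well as the expectation. ∎

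**Proposition 3.** *Draw $i_1,\dots,i_t$ independently from $\pi$ and let $w_s=1/(t\pi_{i_s})$. Then $\hat\zeta(\boldsymbol i,\boldsymbol w)\ge(1-9\eta)\zeta$ with probability at least $1-\eta$.*

*Proof.* Fix a description and let $I\subseteq[t]$ be the set of indices it uses, so $|I|\le d\le\eta t$. Condition on $(i_s)_{s\in I}$. This fixes the matrix $B$ that the description defines. Put $f(B)=\sum_if_i(B)\ge\zeta$. By Lemma 2, the variables

$$Y_s=\frac{f_{i_s}(B)}{3K\pi_{i_s}f(B)},\qquad s\notin I,$$

lie in $[0,1]$. They are independent with mean $1/(3K)$, so their sum has mean at least $(1-\eta)t/(3K)\ge t/(4K)$. By the Chernoff bound, except with probability at most $\exp(-\eta^2t/(8K))$,

$$\sum_sw_sf_{i_s}(B)\ \ge\ \frac{3Kf(B)}t\sum_{s\notin I}Y_s\ \ge\ (1-\eta)^2\zeta.$$

By (11) and a union bound, this holds for all descriptions at once with probability at least $1-\eta$. Lemma 3 then gives $\hat\zeta\ge(1-\eta)^2\zeta/(1+7\eta)\ge(1-9\eta)\zeta$. ∎

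## 4. The strengthened formulation.

It remains to choose the tuples $U$ without knowing $X$. We use exponential labels, in a way related to precision sampling [2]. We then keep polynomially many label arrays, by the argument Newman [17] used to reduce shared randomness.

Given $0<\varepsilon<1$, let $\eta=1/\lceil14/\varepsilon\rceil$, let $t$ be as in (11), and put

$$\delta=\frac\eta\Gamma,\qquad L=\Bigl\lceil\log_2\frac{2Kn}\delta\Bigr\rceil,\qquad C=\Bigl\lceil\frac2\delta\ln\frac t\eta\Bigr\rceil,\qquad \Lambda=2K\Gamma n,\qquad N=\frac{9\Lambda nm}{\eta^2}.$$

A *seed* is a $t\times n$ array $\theta$ of independent exponential random variables with mean $1$. Let $\mathcal U(\theta)$ be the family of all tuples $(U_1,\dots,U_t)$ of the form

$$U_s=\{i\in[n]:\ c_s2^{-l_s}\le\theta_{si}<(c_s+1)2^{-l_s}\} \tag{12}$$

with integers $0\le l_s\le L$ and $0\le c_s\le C$. Draw $N$ independent seeds $\theta^1,\dots,\theta^N$ and define

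$$P=\bigcap_{g=1}^N\ \bigcap_{U\in\mathcal U(\theta^g)}P(U).$$

By Proposition 1, $P$ is a relaxation for every outcome of the seeds. Adding the linear description of $z\in P$ to the program CIP of [13] therefore gives an exact integer program for $k$-BMF. Its LP relaxation has value at least $\zeta_P(X)$.

**Theorem 1.** *The relaxation $P$ has size at most $2^{2^{O(k)}/\varepsilon^5}(nm)^5$. With probability at least $1-2^{-nm}$ it satisfies*

$$(1-\varepsilon)\,\zeta_k(X)\le\zeta_P(X)\le\zeta_k(X)\qquad\text{simultaneously for all }X\in\{0,1\}^{n\times m}.$$

*Proof.* We begin with the size. There are at most $N((L+1)(C+1))^t$ tuples, where $N=72K^5n^2m/\eta^2$. Since $K$ and $1/\eta$ are at most $t$, Lemma 1 and Proposition 1 bound the size by

$$2^{O(tK^2+t\log t)}\,n^4m^4\,(1+\ln n)^t(1+\ln m)^{K^2}.$$

For $x\ge1$ and a positive integer $r$, the exponential series gives $(1+\ln x)^r\le r!\exp(1+\ln x)\le 3\,r!\,x$. Hence the size is at most $2^{O(tK^2+t\log t)}(nm)^5$, and $tK^2+t\log t\le2^{O(k)}/\varepsilon^5$.

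For the guarantee, fix a complete $X$. We may assume $\zeta=\zeta_k(X)>0$. Let $\pi$ be as in Lemma 2. We first derive one valid inequality from a single seed $\theta$.

For $s\in[t]$ let $\mu_s=\min_i\theta_{si}/\pi_i$, and let $i_s$ be the minimiser, which is almost surely unique. The variables $\theta_{si}/\pi_i$ are independent exponentials with rates $\pi_i$. Consequently $i_1,\dots,i_t$ are independent with distribution $\pi$, and each $\mu_s$ is exponential with mean $1$. By memorylessness, conditionally on $(i_s,\mu_s)$, each $\theta_{si}-\pi_i\mu_s$ with $i\ne i_s$ is exponential with mean $1$. In particular, the conditional density of $\theta_{si}$ is at most $1$.

Set

$$w_s=\frac1{t\pi_{i_s}},\qquad l_s=\Bigl\lceil\log_2\frac1{\delta\pi_{i_s}}\Bigr\rceil,\qquad c_s=\bigl\lfloor2^{l_s}\pi_{i_s}\mu_s\bigr\rfloor,$$

and define $U_s$ by (12). Then $i_s\in U_s$, $0\le l_s\le L$ and $0\le c_s\le2\mu_s/\delta$. The interval in (12) is determined by $(i_s,\mu_s)$ and has length at most $\delta\pi_{i_s}$. Thus, for every $i$,

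$$\Pr\bigl[i\in U_s\setminus\{i_s\}\ \big|\ i_s,\mu_s\bigr]\le\delta\pi_{i_s}. \tag{13}$$

The coefficient of $e_i(z)$ in the inequality of Proposition 2 is

$$\omega_i=\sum_{s=1}^tw_s\bigl(\mathbf 1[i=i_s]+\Gamma\,\mathbf 1[i\in U_s\setminus\{i_s\}]\bigr).$$

The lower bound on $\pi$ in Lemma 2 and inequality (13) give

$$0\le\omega_i\le\Lambda,\qquad\mathbb E\,\omega_i\le1+\Gamma\delta=1+\eta.$$

Let $\beta$ be the indicator of the event that $\hat\zeta(\boldsymbol i,\boldsymbol w)\ge(1-9\eta)\zeta$ and that $\mu_s\le\ln(t/\eta)$ for all $s$. By Proposition 3 and a union bound, $\mathbb E\beta\ge1-2\eta$. If $\beta=1$, then $c_s\le C$ for all $s$, so $(U_1,\dots,U_t)\in\mathcal U(\theta)$. Proposition 2 now yields

$$\sum_i\omega_ie_i(z)\ge\beta\,(1-9\eta)\zeta\qquad\text{for all }z\in\bigcap_{U\in\mathcal U(\theta)}P(U), \tag{14}$$

the case $\beta=0$ being trivial.

Let $\bar\omega_i$ and $\bar\beta$ be the averages of $\omega_i$ and $\beta$ over the $N$ seeds. By the Chernoff and Hoeffding bounds, each of the $n+1$ events

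$$\bar\omega_i>(1+\eta)^2\quad(i\in[n]),\qquad\bar\beta<1-3\eta$$

has probability at most $\exp(-\eta^2N/(3\Lambda))=\exp(-3nm)$. If none of them occurs, averaging (14) shows that every $z\in P$ satisfies

$$e(X,z)\ge\frac{(1-3\eta)(1-9\eta)}{(1+\eta)^2}\,\zeta\ge(1-14\eta)\zeta\ge(1-\varepsilon)\zeta.$$

There are $2^{nm}$ matrices $X$. The probability of failure for at least one of them is at most $2^{nm}(n+1)\exp(-3nm)\le2^{-nm}$. ∎

From now on we fix seeds for which the guarantee holds. Inequality (1) and the integrality of $\zeta_k(X)$ give the following.

**Corollary 1.** *For every complete $X$,*

$$\zeta_P(X)\ge(1-\varepsilon)(\operatorname{br}(X)-k)\ge(1-\varepsilon)(i(X)-k).$$

*In particular, $\zeta_P(X)>0$ if and only if $k<\operatorname{br}(X)$. If $\zeta_k(X)<1/\varepsilon$, then $\lceil\zeta_P(X)\rceil=\zeta_k(X)$.*

For $k\ge2$ and $\varepsilon<1/2$ this already strengthens (2). On the matrix of Example 1, where $\zeta_{\mathrm{MLP}}=0$, Theorem 1 gives $\zeta_P(X)\ge(1-\varepsilon)(n-2^k)$.

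## 5. Binary matrix completion.

Missing entries can be filled with ones, provided that they are covered by extra rectangles which every good factorisation must use. Forcing rectangles through additional rows and columns is a standard device in reductions for biclique covers [18, 7].

Suppose that $E_*$ is a union of $r$ rectangles, which may be empty. Then $E_*$ is the support of $F\circ G$ for some $F\in\{0,1\}^{n\times r}$ and $G\in\{0,1\}^{r\times m}$. For an $n\times m$ matrix $z$, let $z'$ be obtained by setting its entries in $E_*$ to $1$. Let $\Psi(z)$ be obtained from

$$\begin{bmatrix}z'&F\\G&I_r\end{bmatrix}$$

by taking $nm$ copies of each of the last $r$ rows and each of the last $r$ columns.

**Lemma 4.** *Let $P'$ be a relaxation for rank $k+r$ in dimension $(n+rnm)\times(m+rnm)$ with $\zeta_{P'}\ge\alpha\,\zeta_{k+r}$ on all complete matrices, where $\alpha>0$. Then $P''=\{z\in[0,1]^{n\times m}:\Psi(z)\in P'\}$ is a relaxation for rank $k$, and $\zeta_{P''}(X)\ge\alpha\,\zeta_k(X)$ for all $X$ whose set of missing entries is $E_*$. Its size exceeds that of $P'$ by at most $2nm$.*

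*Proof.* The map $\Psi$ is affine, which gives the size bound. If $Z\in\mathcal Z_k$, then $\Psi(Z)$ is the union of the $k$ rectangles of $Z$ and $r$ further ones. The $l$-th of these extends the $l$-th rectangle of $E_*$ by all copies of the $l$-th new row and column. Hence $\mathcal Z_k\subseteq P''$.

The matrix $\Psi(X)$ is complete and $e(\Psi(X),\Psi(z))=e(X,z)$. It remains to prove that $\zeta_{k+r}(\Psi(X))\ge\zeta_k(X)$.

Suppose that a rank-$(k+r)$ factorisation of $\Psi(X)$ has fewer than $\zeta_k(X)\le nm$ errors. Then each new row and each new column has a copy without errors. Keep one such copy of each. The diagonal entries of the remaining block $I_r$ are covered by $r$ distinct rectangles. The $l$-th of them uses the $l$-th new row and column, which have no errors. So its part in $[n]\times[m]$ lies in $\operatorname{supp}F_{:,l}\times\operatorname{supp}G_{l,:}\subseteq E_*$. The other $k$ rectangles therefore give a factorisation of $X$ with fewer than $\zeta_k(X)$ errors, a contradiction. ∎

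The first part of the next theorem extends Theorem 1. The second part applies to all the matrices covered by (2).

**Theorem 2.** *Let $0<\varepsilon<1$.*

*(a) If $E_*$ is a union of $r$ rectangles, there is a relaxation of size at most $2^{2^{O(k+r)}/\varepsilon^5}(nm)^{10}$ whose value is at least $(1-\varepsilon)\zeta_k(X)$ on every $X$ whose set of missing entries is $E_*$.*

*(b) There is a relaxation of size at most $(4^knm)^{\lceil k/\varepsilon\rceil}$ whose value is at least $(1-\varepsilon)(i(X)-k)$ on every $X$, whatever its missing entries.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 4.

For (b), let $s=\min\{\lceil k/\varepsilon\rceil,n,m\}$. Require each $s\times s$ submatrix of $z$ to be a convex combination of binary matrices of Boolean rank at most $k$. There are at most $(nm)^s$ submatrices and at most $4^{ks}$ such binary matrices, which gives the size bound.

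Let $z$ be feasible, and let $S$ be an isolated set of size $i(X)$. We may assume $|S|>k$. For $T\subseteq S$ with $|T|\le s$, apply (1) to the submatrix formed by the rows and columns of $T$. It shows that the entries of this submatrix contribute at least $|T|-k$ to $e(X,z)$.

If $|S|\le s$, take $T=S$. Otherwise $s=\lceil k/\varepsilon\rceil$, because the members of $S$ lie in distinct rows and columns. Choose $T$ uniformly among the $s$-subsets of $S$. Each entry lies in the submatrix of $T$ with probability at most $s/|S|$. Hence $(s/|S|)\,e(X,z)\ge s-k$, and so $e(X,z)\ge(1-\varepsilon)|S|$. ∎

## 6. Lower bounds on the size.

We now show that the two restrictions in our results cannot be removed. We use the following theorem, which is [19, Main Theorem 2] with $\Delta=1/4$, stated for extended formulations. Nothing in the earlier sections depends on it. We write $\operatorname{dist}$ for Hamming distance.

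**Theorem A (Pelleriti and Pokutta).** *There is a constant $\kappa$ such that, for every sufficiently large integer $\nu$ and $M=\kappa\nu$, there is a matrix $H\in\mathbb F_2^{M\times3\nu}$ with three ones in each row whose image $V\subseteq\{0,1\}^M$ has the following property. Fix $0<\xi\le1/4$. Suppose that a polytope $Q$ with $V\subseteq Q\subseteq[0,1]^M$ satisfies $\min_{v\in Q}\|y-v\|_1\ge\xi M$ for all $y\in\{0,1\}^M$ with $\operatorname{dist}(y,V)\ge M/4$. Then $Q$ has size $\exp(\Omega(M))$, where the implied constant depends on $\xi$.*

We embed $V$ in a completion problem whose missing entries are covered by logarithmically many rectangles. The use of logarithmic rank follows the plan of the running time lower bound in [7].

**Lemma 5.** *For $V$ as in Theorem A there are incomplete matrices $X(y)$, $y\in\{0,1\}^M$, with $O(M^2)$ rows and columns, such that:*

*(i) they have the same set $E_*$, and it is a union of $O(\log M)$ rectangles;*

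*(ii) $M$ fixed known entries, the output entries, hold $y$, and the other known entries do not depend on $y$;*

*(iii) $\zeta_8(X(y))=\operatorname{dist}(y,V)$.*

*Proof.* We first describe $V$ by a CNF formula with coloured variables. Take an input variable for each column of $H$ and an output variable for each row, all of colour $4$. For each row of $H$ take three more variables, of colours $1$, $2$ and $3$. Six clauses of length two make these equal to the three inputs of that row. Eight clauses of length four make the output equal to their sum modulo $2$.

The formula has $O(M)$ variables and clauses, and the variables of each clause have distinct colours. The output vectors of its satisfying assignments form $V$. Give the literal "$p=\beta$" the *label* $(\operatorname{col}p,\beta)\in[4]\times\{0,1\}$, where $\operatorname{col}p$ is the colour of $p$.

Define a matrix $Y(y)$. Its rows are the clauses $c$, a row $g_\ell$ for each of the eight labels $\ell$, and a row $g_*$. Its columns are the variables $p$, a column $h_\ell$ for each label, and a column $h_*$. The known entries are:

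- $(g_\ell,h_{\ell'})$, which is $1$ if $\ell=\ell'$ and $0$ otherwise;
- $(g_*,p)=1$, and $(g_\ell,p)=0$ whenever the colour of $\ell$ is not $\operatorname{col}p$;
- $(c,h_*)=1$, and $(c,h_\ell)=0$ whenever no literal of $c$ has label $\ell$;
- $(c,p)=0$ whenever $p$ occurs in $c$;
- the output entries $(g_{(4,0)},p)$, for the $M$ output variables $p$, which hold $y$.

We claim that $\zeta_8(Y(y))=0$ if and only if $y\in V$. Regard types as sets of labels.

Suppose that $\phi$ is a satisfying assignment with output $y$. Give $g_\ell$ and $h_\ell$ the type $\{\ell\}$, and give $g_*$ and $h_*$ the set of all labels. Give column $p$ the single label $(\operatorname{col}p,1-\phi(p))$, and give row $c$ the label of one of its true literals. These types reproduce every known entry.

Conversely, take an exact rank-$8$ factorisation. The identity block allows us to name the eight rectangles by labels so that $g_\ell$ and $h_\ell$ have type $\{\ell\}$. The type of column $p$ is then a nonempty subset of $\{(\operatorname{col}p,0),(\operatorname{col}p,1)\}$. Set $\phi(p)=1$ if it contains $(\operatorname{col}p,0)$, and $\phi(p)=0$ otherwise. Then $\phi$ has output $y$, and the type of $p$ contains $(\operatorname{col}p,1-\phi(p))$. The type of a clause $c$ contains the label of one of its literals, say "$p=\beta$". Since entry $(c,p)$ is $0$, we have $\beta=\phi(p)$. So $\phi$ satisfies every clause, and the claim follows.

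Obtain $X(y)$ from $Y(y)$ by taking $M$ copies of every row other than $g_{(4,0)}$ and of every column other than the output columns. The output entries are precisely the entries that are not copied, and (ii) holds. By the claim, $\zeta_8(X(y))\le\operatorname{dist}(y,V)\le M$.

A factorisation with fewer than $M$ errors has a copy without errors of each repeated row and column. Keeping one such copy of each gives an exact factorisation of $Y(v)$, where $v$ lists the values of the factorisation at the output entries. Thus $v\in V$, and the error is at least $\operatorname{dist}(y,V)$. This proves (iii).

It suffices to prove (i) for $Y(y)$, since rectangles extend to copies of rows and columns. The missing entries in each of the $18$ rows and columns $g_\ell,g_*,h_\ell,h_*$ form a rectangle. For the others we use a random cover, as in Alon [1]. Let $W$ be a uniformly random set of variables, and take the rectangle whose columns are $W$ and whose rows are the clauses with no variable in $W$. It consists of missing entries, and it contains any given missing entry $(c,p)$ with probability at least $2^{-5}$. So $O(\log M)$ independent choices cover all $O(M^2)$ such entries with positive probability. ∎

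**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every fixed $0<\alpha\le1$.*

*(a) For $k=8$ and infinitely many dimensions $n\times m$ there is a set $E_*$ with this property: every relaxation whose value is at least $\alpha\,\zeta_8(X)$ on all $X$ with missing entries $E_*$ has size $\exp(\Omega((nm)^{1/4}))$.*

*(b) For every sufficiently large $k$ there are $n,m\le2^k$ with this property: every relaxation whose value is at least $\alpha\,\zeta_k(X)$ on all complete $n\times m$ matrices has size at least $2^{2^{ck}}$.*

*Proof.* For (a), take the dimensions and the set $E_*$ from Lemma 5, and let $P'$ be a relaxation with the stated guarantee. Intersect $P'$ with the equations that fix all known entries other than the output entries to their values in $X(y)$. Let $Q$ be the projection of the result onto the output entries.

The size of $Q$ is at most that of $P'$, and $V\subseteq Q$ by Lemma 5(iii). If $v\in Q$ is the projection of $z$, then for every $y\in\{0,1\}^M$,

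$$\|y-v\|_1=e(X(y),z)\ge\alpha\,\zeta_8(X(y))=\alpha\operatorname{dist}(y,V).$$

Theorem A with $\xi=\alpha/4$ shows that $P'$ has size $\exp(\Omega(M))$. Since $nm=O(M^4)$, part (a) follows.

For (b), take $\nu=\lfloor2^{2ck}\rfloor$ in Theorem A. If $c$ is a small enough absolute constant and $k$ is large, the set $E_*$ of Lemma 5 is a union of $r=k-8$ rectangles. The matrices $\Psi(X(y))$ then have $O(kM^4)\le2^k$ rows and columns. By Lemma 4, a relaxation with guarantee $\alpha$ for complete matrices of these dimensions yields a relaxation as in (a), at the cost of $O(M^4)$ inequalities. Its size is therefore at least $\exp(\Omega(M))-O(M^4)$, which exceeds $2^{2^{ck}}$ for large $k$. ∎

## 7. Conclusions and further work.

For complete matrices, $k$-BMF has an LP relaxation of size $f(k,\varepsilon)(nm)^5$ whose value is at least $1-\varepsilon$ times the optimal error. For fixed $\varepsilon$, the best possible $f$ is $2^{2^{\Theta(k)}}$. The guarantee survives when the missing entries form a bounded number of rectangles. With arbitrary missing entries, the isolation bound $i(X)-k$ can still be approached in polynomial size, but a constant integrality gap cannot be achieved in polynomial size even for $k=8$.

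We do not know how to choose the seeds deterministically in polynomial time, or whether the factor $(nm)^5$ can be brought close to $nm$. It would also be of interest to learn whether a few of the inequalities in Proposition 2, generated as cutting planes, improve the bounds from column generation in practice.
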